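\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\RRR}{\mathbb{R}}
\newcommand{\EEE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathds{1}}

\title{Classifying the time-to-event forecasts that can be evaluated\\ under fixed-horizon right-censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When an event time is observed only up to a fixed horizon, some summaries of a predictive distribution can still be scored consistently and others cannot. Taggart, Loveday and Louis showed that quantiles and quantile-bounded intervals can, and that the mean cannot. This article determines all point forecasts, and all prediction intervals of given coverage, that can be scored at every horizon. We require that forecasts stay within the range of the predictive distribution and that finitely supported distributions are allowed. No continuity or monotonicity is assumed of the functional or of the score.

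The point forecasts are exactly the times at which an expected cost, accumulated from the event onward, reaches a fixed budget. The intervals form a family indexed by one function of locally bounded variation. Constant functions give the quantile-bounded intervals. Every other function gives an interval whose quantile levels vary with the predictive distribution and whose upper endpoint is not elicitable by itself. Explicit scores are given for both families.

As a consequence, quantiles are the only location--scale equivariant point forecasts, and quantile-bounded intervals the only scale equivariant intervals of given coverage, that can be scored at even a single horizon.
\end{abstract}

\section{Introduction}

A forecast of when a river will flood, or when a component will fail, often has to be verified before the event has happened. If verification takes place at a fixed time $\tau$, the evaluator sees $\min(t,\tau)$ in place of the event time $t$. Predictive distributions can then be assessed by censoring the forecast as well and applying a proper scoring rule (de Punder et al., 2026). Jonkers et al.\ (2026) extend this approach to random censoring.

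For point and interval forecasts, the question was taken up by Taggart et al.\ (2026). They call a functional \emph{locally elicitable} if truthful reports of it, up to censoring, are the optimal response to some score of the censored observation. It is \emph{completely locally elicitable} if this holds at every horizon and also without censoring. Their Theorems~2 and~3 establish the latter property for quantiles and for intervals bounded by quantiles at fixed levels. Their Theorem~4 gives a sufficient condition for failure, which excludes the mean. These results leave open which other functionals have the property, and whether quantiles are special in this respect.

The aim of this paper is to replace these sufficient conditions by exact classifications. We consider \emph{internal} functionals, meaning those that never place the event outside a time interval in which it is certain to occur. Theorem~\ref{thm:point} shows that an internal point forecast is completely locally elicitable if and only if it is the time $x$ at which $\EEE_F K(x,T)$ crosses $1$, where $K(x,t)$ is a cumulative cost that starts when the event occurs. Theorem~\ref{thm:interval} classifies the prediction intervals with coverage $c$. Their endpoints are the quantiles at levels $\beta$ and $\beta+c$, where $\beta$ solves $\int_0^\beta w(F^{-1}(u))\,\dd u=1$ for a weight $w$ whose reciprocal has locally bounded variation. Both families are infinite-dimensional. Under equivariance they reduce to the functionals treated by Taggart et al.\ (2026).

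Several earlier characterizations are related to ours. Without censoring, elicitable real-valued functionals are characterized by convex level sets and identification functions, subject to continuity assumptions (Osband, 1985; Lambert et al., 2008; Steinwart et al., 2014). Quantiles are characterized by equivariance under increasing transformations (Chambers, 2009), and by elicitability among tail risk measures (Liu and Wang, 2021), in each case together with further axioms. The closest result to Theorem~\ref{thm:point} is that of Bellini and Peri (2022). They characterize the $\Lambda$-quantiles of Frittelli et al.\ (2014), with nonincreasing $\Lambda$, as the normalized, monotone and semicontinuous functionals that ignore rearrangements of mass on \emph{both} sides of the reported value. For the elicitability of $\Lambda$-quantiles, see Bellini and Bignozzi (2015) and Bellini and Liebrich (2026). Right-censoring constrains only one side, so our family is larger, and here monotonicity is a conclusion. For uncensored intervals, Brehmer and Gneiting (2021) and Fissler et al.\ (2021) obtain positive and negative results for particular constructions. These include equal-tailed intervals, shortest intervals, and intervals with a prescribed endpoint or midpoint. Theorem~\ref{thm:interval} prescribes no form for either endpoint.

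Section~\ref{s:setup} recalls the definitions. Section~\ref{s:results} states the classifications and their consequences, Section~\ref{s:examples} gives examples, and Section~\ref{s:implications} discusses implications and scope. All theorems and corollaries are proved in the appendix.

\section{Evaluation of functionals with right-censored observations}\label{s:setup}

Event times lie in an interval $I$ equal to $[0,b)$ or $(0,b)$, where $0<b\leq\infty$. A \emph{horizon} is a number $\tau$ in $(0,b)$, and $I_\tau=I\cap[0,\tau]$. We write $[t]_\tau=\min(t,\tau)$, and apply this operation to vectors coordinatewise and to sets elementwise. If $T$ has distribution $F$, then $[F]_\tau$ is the distribution of $[T]_\tau$. We use the same letter for a distribution and its cumulative distribution function. The point mass at $t$ is $\delta_t$, the maximum of $x$ and $t$ is $x\vee t$, and $F^{-1}$ is the left-continuous inverse of $F$. The set of $\alpha$-quantiles is
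\[
Q_\alpha(F)=\{x\in I: F(x-)\leq\alpha\leq F(x)\}.
\]

Throughout, $\FF$ is a class of Borel distributions on $I$ that contains the finitely supported distributions and is closed under $F\mapsto[F]_\tau$ for every horizon. The class of all distributions qualifies, as does the class of those with a given finite moment. A functional $U$ assigns a nonempty subset $U(F)$ of $I^k$ to each $F$ in $\FF$. A scoring function is a map $S:I^k\times I\to\RRR$ that is Borel in its second argument and whose expectations below are finite. It is \emph{strictly consistent} for $U$ if $U(F)$ is the set of minimizers of $x\mapsto\EEE_FS(x,T)$ for every $F$ in $\FF$. In that case $U$ is \emph{elicitable} (Gneiting, 2011).

\begin{defn}[Taggart et al., 2026]
A scoring function $S$ is \emph{strictly locally consistent} for $U$ on $[0,\tau)$ if, for every $F$ in $\FF$, each element of $U(F)$ minimizes $x\mapsto\EEE_FS(x,[T]_\tau)$ and each minimizer $x$ satisfies $[x]_\tau\in[U(F)]_\tau$. If such an $S$ exists, then $U$ is \emph{locally elicitable} on $[0,\tau)$. An elicitable functional that is locally elicitable at every horizon is \emph{completely locally elicitable}.
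\end{defn}

\begin{defn}
A functional $U$ is \emph{internal} if $U(F)\subset A^k$ whenever $A$ is an interval with $F(A)=1$.
\end{defn}

Means, expectiles, quantiles and trimmed means are all internal.

\begin{defn}
Suppose that $0<c<1$. A functional $U$ with $k=2$ is a \emph{prediction interval with coverage $c$} if every $(x_1,x_2)$ in $U(F)$ satisfies $x_1\leq x_2$ and
\begin{equation}\label{eq:coverage}
F\big((x_1,x_2)\big)\leq c\leq F\big([x_1,x_2]\big).
\end{equation}
\end{defn}

For continuous $F$, condition (\ref{eq:coverage}) says that $F(x_2)-F(x_1)=c$. It treats atoms in the same way as the definition of a quantile.

\section{Classification of locally elicitable functionals}\label{s:results}

\subsection{Point forecasts}

\begin{defn}\label{def:kernel}
A \emph{cost kernel} is a Borel function $K:I\times I\to[0,\infty)$ such that
\begin{enumerate}
\item[(i)] $K(\cdot,t)$ is nondecreasing and right-continuous for every $t$;
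\item[(ii)] $K(x,t)=0$ if $x<t$, and $K(x,t)>1$ if $x>t$;
\item[(iii)] $K_F(x):=\EEE_FK(x,T)$ is finite for all $x$ in $I$ and $F$ in $\FF$.
\end{enumerate}
With the convention $K_F(0-)=0$, the \emph{$K$-quantile} is the functional
\[
U_K(F)=\{x\in I:K_F(x-)\leq1\leq K_F(x)\}.
\]
\end{defn}

One may read $K(x,t)$ as the cost incurred by time $x$ from an event at time $t$. Then $U_K(F)$ is the time at which the expected cost uses up a unit budget. The kernel $\one\{t\leq x\}/\alpha$ gives the $\alpha$-quantile.

\begin{thm}\label{thm:point}
Suppose that $U$ is an internal functional with $k=1$. The following are equivalent.
\begin{enumerate}
\item[(a)] $U$ is completely locally elicitable.
\item[(b)] $U$ is locally elicitable at every horizon.
\item[(c)] $U=U_K$ for some cost kernel $K$.
\end{enumerate}
The kernel is unique, and every cost kernel defines an internal functional. If $x_0\in I$ and $g:I\to\RRR$ is continuous and strictly increasing, then
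\begin{equation}\label{eq:point score}
S(x,t)=\int_{x_0}^x\big(K(\theta,t)-1\big)\,\dd g(\theta)
\end{equation}
is strictly consistent for $U_K$, and $S([x]_\tau,[t]_\tau)$ is strictly locally consistent on $[0,\tau)$.
\end{thm}

The score (\ref{eq:point score}) is the usual integral of an identification function (Osband, 1985). The substance of the theorem is that (b) implies (c), and the proof of this rests on two ideas. First, two-point distributions determine a candidate kernel, much as they determine $\Lambda$ in Bellini and Peri (2022). A three-point argument shows that the forecast cannot skip any time as the mass is shifted between the two points. Second, an envelope argument shows that the score difference between two forecasts that both precede the event cannot depend on when the event occurs. Together these bound the increments of an arbitrary score tightly enough to identify $U(F)$ for every $F$, including all ties.

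\subsection{Prediction intervals}

In this subsection $I=(0,b)$, so that event times are positive. Call $\lambda:I\to(0,1-c)$ a \emph{level function} if it has bounded variation on compact subintervals of $I$ and its reciprocal $w=1/\lambda$ satisfies $\EEE_F\,w(T)\one\{T\leq x\}<\infty$ for all $x$ in $I$ and $F$ in $\FF$. Define $\beta(F)\in(0,1-c)$ and the interval functional $V_\lambda$ by
\begin{equation}\label{eq:V}
\int_0^{\beta(F)}w\big(F^{-1}(u)\big)\,\dd u=1,
\qquad
V_\lambda(F)=Q_{\beta(F)}(F)\times Q_{\beta(F)+c}(F).
\end{equation}
If $\lambda$ is constant, then $\beta(F)=\lambda$. To describe the scores, fix $x_0$ in $I$ and, for a function $\phi$ on $I$, put
\begin{align*}
L_\phi(x,t)&=w(t)\big(\phi(x\vee t)-\phi(x_0\vee t)\big)-\phi(x),\\
B(x,t)&=\one\{t\leq x\}-\lambda(x)\big(w(t)\one\{t\leq x\}-1\big).
\end{align*}

\begin{thm}\label{thm:interval}
Suppose that $I=(0,b)$, that $0<c<1$, and that $U$ is an internal prediction interval with coverage $c$. The following are equivalent.
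\begin{enumerate}
\item[(a)] $U$ is completely locally elicitable.
\item[(b)] $U$ is locally elicitable at every horizon.
\item[(c)] $U=V_\lambda$ for some level function $\lambda$.
\end{enumerate}
The level function is unique, and every level function defines an internal prediction interval with coverage $c$. If $g$, $g+\lambda$ and $h:I\to[0,1]$ are strictly increasing, then
\begin{equation}\label{eq:interval score}
S\big((x_1,x_2),t\big)=L_g(x_1,t)+h(x_2\vee t)-h(x_2)\big(c+B(x_1,t)\big)
\end{equation}
is strictly consistent for $V_\lambda$, and $S([x]_\tau,[t]_\tau)$ is strictly locally consistent on $[0,\tau)$.
\end{thm}

A suitable $g$ always exists, by the Jordan decomposition of $\lambda$. For constant $\lambda$, the score (\ref{eq:interval score}) is a sum of two quantile scores, up to a function of $t$. In general it couples the endpoints. The coupling adapts the device by which a functional is elicited jointly with the minimal expected value of its score (Fissler and Ziegel, 2016; Frongillo and Kash, 2021).

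The lower endpoint of $V_\lambda$ is the $K$-quantile with $K(x,t)=w(t)\one\{t\leq x\}$. Thus a $K$-quantile can serve as the lower endpoint only if its whole cost is paid at the moment of the event.

\subsection{Equivariant functionals}

A functional is \emph{equivariant} under a map $\psi:I\to I$ if its value at the distribution of $\psi(T)$ is the image under $\psi$ of its value at the distribution of $T$. Whenever we impose this, we assume that $\FF$ is closed under the maps concerned.

\begin{cor}\label{cor:equivariant}
Suppose that $b=\infty$, that $U$ is internal, and that $\tau$ is any one horizon.
\begin{enumerate}
\item[(i)] Suppose that $k=1$ and that $U$ is equivariant under $t\mapsto at+a'$ for all $a>0$ and $a'\geq0$. Then $U$ is locally elicitable on $[0,\tau)$ if and only if $U=Q_\alpha$ for some $\alpha$ in $(0,1)$.
\item[(ii)] Suppose that $I=(0,\infty)$ and that $U$ is a prediction interval with coverage $c$ that is equivariant under $t\mapsto at$ for all $a>0$. Then $U$ is locally elicitable on $[0,\tau)$ if and only if $U=Q_\alpha\times Q_{\alpha+c}$ for some $\alpha$ in $(0,1-c)$.
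\end{enumerate}
\end{cor}

The ``if'' statements are due to Taggart et al.\ (2026). The converse in (i) shows that, on the classes considered here, their negative result for the mean holds for every internal location--scale equivariant functional other than a quantile.

The next corollary locates the $\Lambda$-quantiles within the family of Theorem~\ref{thm:point}.

\begin{cor}\label{cor:lambda}
A $K$-quantile is equivariant under left-censoring $t\mapsto t\vee\sigma$ for every $\sigma$ in $(0,b)$ if and only if $K(x,t)=\one\{t\leq x\}/\Lambda(x)$ for some nonincreasing function $\Lambda$.
\end{cor}

\section{Examples}\label{s:examples}

\subsection{A quadratic penalty for late warnings}

Suppose that preparing too early has a linear cost, while the damage from preparing too late grows quadratically:
\[
S(x,t)=(t-x)_++\frac{(x-t)_+^2}{2a},\qquad a>0.
\]
Up to a function of $t$, this is (\ref{eq:point score}) with $g(x)=x$ and $K(x,t)=\one\{t\leq x\}(1+(x-t)/a)$. For continuous $F$ the optimal forecast solves $\EEE_F(x-T)_+=a(1-F(x))$. It is translation equivariant and completely locally elicitable on the class of all distributions. Since the kernel is unique, it is neither a quantile nor one of the $\Lambda$-quantiles of Corollary~\ref{cor:lambda}.

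\subsection{An interval with varying quantile levels}

Take $I=(0,\infty)$, $c=0.8$ and $w(t)=10+10t$. Then $g(x)=x$ is allowed in (\ref{eq:interval score}). For the uniform distribution on $(0,15)$ we get $\beta=1/15$ and the interval $(1,13)$. For the uniform distribution on $(0,40)$ we get $\beta=1/20$ and the interval $(2,34)$.

Such intervals cannot be scored by adding separate scores for the endpoints, because the upper endpoint of $V_\lambda$ is elicitable only when $\lambda$ is constant. Indeed, that endpoint is internal and commutes with censoring. If it is elicitable, then it equals some $U_K$ by Lemma~\ref{lem:commute} in the appendix and Theorem~\ref{thm:point}. Take $s<t<x<y$, and complete each of the measures
\[
(\lambda(s)+c)\delta_s,\qquad(\lambda(t)+c)\delta_t,\qquad\lambda(s)\delta_s+c\delta_t
\]
to a distribution $F$ by an atom at $y$. In each case every point of $[t,y]$ is an upper endpoint, so $K_F(x)=1$. These three equations give $\lambda(s)/(\lambda(s)+c)+c/(\lambda(t)+c)=1$, that is, $\lambda(s)=\lambda(t)$.

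\subsection{The role of internality}

On $I=[0,\infty)$, consider $U(F)=1+\EEE_F[T]_1$. The score $\one\{x<\tau\}$ is strictly locally consistent when $\tau\leq1$. The score $(x-1-[t]_1)^2$ works for later horizons and without censoring. So $U$ is completely locally elicitable, although it is not a $K$-quantile. Any elicitable $[0,1]$-valued functional of $[F]_1$ can be recoded as a later time in the same way. Internality excludes such recodings.

\section{Practical implications}\label{s:implications}

Suppose that a service issues an internal point forecast that should not depend on the unit or the origin of time. If it is to be scored consistently at a finite horizon, it must be a quantile. For an interval of given coverage, independence of the unit already forces fixed quantile levels. When an application has a time scale of its own, such as the time needed to evacuate a site, many more forecasts become available. Theorems~\ref{thm:point} and~\ref{thm:interval} list them all. The censored versions of (\ref{eq:point score}) and (\ref{eq:interval score}) use only $[x]_\tau$ and $[t]_\tau$, so they also apply when the forecast is censored.

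The scores remain valid on any subclass of $\FF$. The converse statements use finitely supported distributions, and we make no such claim for classes that consist only of densities. General vector-valued functionals and random censoring times are also outside the scope of the classification.

\appendix
\section{Proofs of results}\label{a:proofs}

\subsection{Preliminary lemmas and sufficiency}

The first lemma isolates the commutation property that Taggart et al.\ (2026) use for quantiles.

\begin{lem}\label{lem:commute}
An internal functional $U$ is locally elicitable on $[0,\tau)$ if and only if
\begin{equation}\label{eq:commute}
U([F]_\tau)=[U(F)]_\tau\quad\text{for all }F\in\FF
\end{equation}
and some $S:I_\tau^k\times I_\tau\to\RRR$ is strictly consistent for $U$ relative to the members of $\FF$ concentrated on $I_\tau$. In that case $S([x]_\tau,[t]_\tau)$ is strictly locally consistent.
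\end{lem}

\begin{proof}
For a strictly locally consistent score, the censored set of minimizers equals $[U(F)]_\tau$. The expected score is the same under $F$ and $[F]_\tau$, and $U([F]_\tau)\subset I_\tau^k$ by internality. This gives (\ref{eq:commute}) and shows that the restriction of the score to $I_\tau^k\times I_\tau$ is strictly consistent. Conversely, $\EEE_FS([x]_\tau,[T]_\tau)$ is minimal exactly when $[x]_\tau\in U([F]_\tau)=[U(F)]_\tau$.
\end{proof}

\begin{lem}\label{lem:bracket}
Let $f$ and $H$ be real functions on an interval $A$, with $H$ nondecreasing and right-continuous. Suppose that for all $x<x'$ in $A$ there is $\kappa>0$, possibly depending on $x$ and $x'$, with
\[
\kappa H(x)\leq f(x')-f(x)\leq\kappa H(x'-).
\]
Then $x$ minimizes $f$ if and only if $H(x-)\leq0\leq H(x)$. The first inequality is omitted if $x=\min A$, and the second if $x=\max A$.
\end{lem}

\begin{proof}
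Sufficiency is immediate. If $H(x)<0$, then $H(x'-)<0$ and hence $f(x')<f(x)$ for $x'$ slightly above $x$. If $H(x-)>0$, then $H(u)>0$ and hence $f(u)<f(x)$ for $u$ slightly below $x$.
\end{proof}

In both theorems (a) trivially implies (b). We now prove that (c) implies (a), along with the claims about the scores.

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:point}]
By monotone and dominated convergence, $K_F$ is nondecreasing and right-continuous, $K_F(x-)=\EEE_FK(x-,T)$, and $K_F(b-)>1$. Also $K_F(0+)=0$ if $0\notin I$. Hence $U_K(F)$ is nonempty. If $F$ is concentrated on an interval $A$, then $K_F(x)=0$ for $x$ to the left of $A$ and $K_F(x-)>1$ for $x$ to the right of $A$. So $U_K$ is internal.

Censoring at $\tau$ does not change $K_F$ below $\tau$, and $U_K(F)$ meets $[\tau,b)$ exactly when $K_F(\tau-)\leq1$. This proves (\ref{eq:commute}). Lemma~\ref{lem:bracket} with $H=K_F-1$ shows that (\ref{eq:point score}) is strictly consistent. Now apply Lemma~\ref{lem:commute}.
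\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:interval}]
Put $K(x,t)=w(t)\one\{t\leq x\}$ and $W(p)=\int_0^pw(F^{-1}(u))\,\dd u$. Then $W(F(x))=K_F(x)$, and $W$ has slope $w(x)$ on $[F(x-),F(x)]$. It is finite, continuous and strictly increasing on $[0,1)$, and $W(1-c)>1$. Hence $\beta=\beta(F)$ is well defined, $U_K(F)=Q_\beta(F)$, and
\begin{equation}\label{eq:EB}
\EEE_FB(x,T)=F(x)-\lambda(x)\big(K_F(x)-1\big),\quad\text{which equals $\beta$ if }x\in Q_\beta(F).
\end{equation}
Internality and (\ref{eq:coverage}) follow from the definition of quantiles.

Censoring at $\tau$ does not change $W$ on $[0,F(\tau-)]$. If $\beta(F)\leq F(\tau-)$, then $\beta([F]_\tau)=\beta(F)$, and (\ref{eq:commute}) follows from the same identity for quantiles. Otherwise $\beta(F)$ and $\beta([F]_\tau)$ both exceed $F(\tau-)$, and both sides of (\ref{eq:commute}) equal $\{(\tau,\tau)\}$.

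If $\phi$ is strictly increasing, then Lemma~\ref{lem:bracket} applies to $\EEE_FL_\phi(\cdot,T)$ with $H=K_F-1$ and $\kappa=\phi(x')-\phi(x)$. Its set of minimizers is therefore $Q_\beta(F)$. Since $B(x,t)=1-w(t)\lambda(x\vee t)+\lambda(x)$, the sum $B(x,t)+L_\lambda(x,t)$ does not depend on $x$. For fixed $x_2$, the score (\ref{eq:interval score}) thus equals $L_{g+h(x_2)\lambda}(x_1,t)$ plus terms free of $x_1$. The function $g+h(x_2)\lambda$ is a convex combination of $g$ and $g+\lambda$, so it is strictly increasing. Hence the optimal values of $x_1$ form the set $Q_\beta(F)$, whatever $x_2$ is.

For these values, (\ref{eq:EB}) shows that the expected score is a constant plus $\EEE_Fh(x_2\vee T)-(c+\beta)h(x_2)$. By Lemma~\ref{lem:bracket} with $H=F-c-\beta$, this is minimal exactly on $Q_{\beta+c}(F)$. So (\ref{eq:interval score}) is strictly consistent, and Lemma~\ref{lem:commute} finishes the proof.
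\end{proof}

\subsection{The structure of an arbitrary score}

In this and the next two subsections, $U$ satisfies the hypotheses and condition (b) of Theorem~\ref{thm:point} (the \emph{point case}) or of Theorem~\ref{thm:interval} (the \emph{interval case}). Elements $r$ of $U(F)$ are called \emph{reports} of $F$, and $r_1$ is the first coordinate of $r$. The symbol $\langle x,y\rangle$ means $x$ in the point case and $(x,y)$ in the interval case.

In each argument we fix a horizon $\tau$ beyond the times involved, take $S$ on $I_\tau^k\times I_\tau$ from Lemma~\ref{lem:commute}, and put $e(F)=\min_r\EEE_FS(r,T)$. We use four facts. The last three concern the simplex of distributions on a fixed finite subset of $I_\tau$.
\begin{enumerate}
\item[(F1)] If $F$ and $G$ agree below $x$, then $[U(F)]_x=[U(G)]_x$.
\item[(F2)] The function $e$ is continuous, and the distributions having a given report form a closed convex set.
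\item[(F3)] If $e$ is affine on a segment, then a report at an interior point of the segment is a report at all of its points.
\item[(F4)] Suppose that $F_p$ is affine in $p$ on a compact interval, that $G_p-F_p$ does not depend on $p$, and that $F_p$ and $G_p$ have a common report for each $p$. Then $e(G_p)-e(F_p)$ is constant.
\end{enumerate}

Fact (F1) is (\ref{eq:commute}). As a finite infimum of affine functions, $e$ is concave and upper semicontinuous. Given $\varepsilon$ in $(0,1)$, each $F'$ close to $F$ has the form $(1-\varepsilon)F+\varepsilon G$, so $e(F')\geq(1-\varepsilon)e(F)+\varepsilon\min_te(\delta_t)$. This gives continuity, and the rest of (F2) holds because optimality of a report is a system of weak linear inequalities. Fact (F3) holds because a nonnegative affine function on a segment that vanishes at an interior point vanishes identically.

Fact (F4) is a version of the envelope theorem (compare Milgrom and Segal, 2002). Choose a common report at each $p$, and let $m(p)$ be the slope of its expected score along either segment. Between $p<p'$, the increments of $e(F_\cdot)$ and $e(G_\cdot)$ both lie in $[(p'-p)m(p'),(p'-p)m(p)]$. On a uniform partition of mesh $\eta$, their differences therefore sum to at most $\eta$ times the total decrease of $m$ in absolute value. Let $\eta\to0$.

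For $s<x$ in $I$, define
\[
\pi(s,x)=\max\{p\in[0,1]:\langle x,x\rangle\in U(p\delta_s+(1-p)\delta_x)\}.
\]
By (F2) and internality, the set on the right is an interval $[0,\pi(s,x)]$ with $\pi(s,x)<1$. By (F1), for every finitely supported $G$ on $[x,b)$,
\begin{equation}\label{eq:threshold}
p\delta_s+(1-p)G\text{ has a report with }r_1\geq x\iff p\leq\pi(s,x).
\end{equation}
In particular, $\pi(s,\cdot)$ is nonincreasing. For a finitely supported measure $\mu$ of mass $|\mu|\leq1$, write
\[
\mu^y=\mu+(1-|\mu|)\delta_y,\qquad M_y(\mu)=\{x\in I_y:\langle x,y\rangle\in U(\mu^y)\}.
\]

\begin{lem}\label{lem:freeze}
In the interval case, suppose that $E\subset(0,z)$ is finite, that $F$ is supported in $E\cup\{z\}$, and that $(z,z)\in U(F)$. Then every report of every distribution on $E\cup\{z\}$ sufficiently close to $F$ has $r_2=z$.
\end{lem}

\begin{proof}
Otherwise there are $F_n\to F$, each having a report with $r_2<z$. For $0\leq a\leq1$, obtain $F_{n,a}$ and $F_a$ from $F_n$ and $F$ by moving the fraction $a$ of the atom at $z$ to $\tau$. By (F1), that report of $F_n$ is a report of every $F_{n,a}$. So $e(F_{n,a})$ is affine in $a$, and by (F2) so is $e(F_a)$. By (F1), $F_{1/2}$ has a report $r$ with $[r]_z=(z,z)$. By (F3), it is a report at $a=0$ and at $a=1$. Internality at $a=0$ gives $r=(z,z)$. This violates (\ref{eq:coverage}) at $a=1$, where there is no atom at $z$.
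\end{proof}

\begin{lem}\label{lem:hit}
If $s<x<y$, then $x\in M_y(\pi(s,x)\delta_s)$ and $\pi(s,x)>0$. In the interval case, $\pi(s,x)<1-c$.
\end{lem}

\begin{proof}
Put $p^*=\pi(s,x)$. In the point case, consider $p\delta_s+(1-p)(a\delta_x+(1-a)\delta_y)$. For $p>p^*$ its reports lie below $x$ and so do not depend on $a$. Thus $e$ is affine in $a$ for $p>p^*$, and by continuity for $p=p^*$. At $p=p^*$ and $a=1/2$ there is a report $r\geq x$. By (F3) it is a report at $a=1$, which forces $r=x$, and at $a=0$, which is the first claim.

In the interval case it suffices to find a report of $(p^*\delta_s)^y$ with $r_1=x$, since (\ref{eq:coverage}) and internality then give $r_2=y$. Call $z\in(x,y]$ \emph{late} if $(z,z)$ is a report of $(p^*\delta_s)^z$. If no point is late, then the report supplied by (\ref{eq:threshold}) has $r_1=x$.

Otherwise let $z$ be late. Put $F_{p,q}=(p\delta_s+q\delta_x)^z$, and let $q(z)$ be the largest $q$ for which $(z,z)$ is a report of $F_{p^*,q}$. Then $p^*+q(z)\leq1-c$. By Lemma~\ref{lem:freeze} and compactness, there is $\varepsilon>0$ such that all reports of $F_{p,q}$ have $r_2=z$ whenever
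\[
p^*\leq p\leq p^*+\varepsilon\quad\text{and}\quad0\leq q\leq q(z)+\varepsilon.
\]
For $p>p^*$ their first coordinates lie below $x$, and so do not depend on $q$. Hence $e(F_{p,q})$ is affine in $q$ on this range, and the same holds at $p=p^*$. If $q(z)>0$, then (F3) makes $(z,z)$ a report at $q(z)+\varepsilon$, which is impossible. So $q(z)=0$ for every late $z$.

By (\ref{eq:threshold}), $F_{p^*,\varepsilon/2}$ has a report $(u,z)$ with $u\geq x$. By (F3), it is a report of $F_{p^*,q}$ for all $q$ in $[0,\varepsilon]$. If $u>x$, censoring at $u$ shows that $u$ is late with $q(u)\geq\varepsilon$, a contradiction. So $(x,z)$ is a report of $(p^*\delta_s)^z$, and (F1) gives the required report of $(p^*\delta_s)^y$.

In both cases $p^*>0$, since $\langle x,y\rangle$ is not a report of $\delta_y$. In the interval case, (\ref{eq:coverage}) gives $p^*\leq1-c$. Suppose that equality holds. For $0<q<c$, the distribution $p^*\delta_s+(c-q)\delta_y+q\delta_\tau$ has a report with $r_1=x$, and this must be $(x,\tau)$. By (F2) it remains a report at $q=0$, contrary to internality.
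\end{proof}

We can now define the candidate kernel, which does not depend on $\tau$ or $S$:
\begin{equation}\label{eq:K}
K(x,t)=\lim_{v\downarrow x}\frac1{\pi(t,v)}\quad\text{if }x\geq t,\qquad K(x,t)=0\quad\text{if }x<t.
\end{equation}
It satisfies (i) and (ii) of Definition~\ref{def:kernel}, and $K(x-,s)\leq1/\pi(s,x)\leq K(x,s)$ for $s<x$. For $0<y<\tau$, $x\in I_y$ and $t\in I_\tau$, put
\[
g_y(x)=-S(\langle x,y\rangle,y),\qquad R_y(x,t)=S(\langle x,y\rangle,t)+g_y(x).
\]

\begin{lem}\label{lem:structure}
The function $g_y$ is strictly increasing on $(0,y]$. Suppose that $0<x<x'\leq y$ and $t\in I_\tau$, and that $x'<y$ or $t\leq y$. Then
\begin{equation}\label{eq:sandwich}
K(x,t)\leq\frac{R_y(x',t)-R_y(x,t)}{g_y(x')-g_y(x)}\leq K(x'-,t).
\end{equation}
Moreover, $K$ is a cost kernel.
\end{lem}

\begin{proof}
Drop the subscript $y$, and write $\Delta g$ and $\Delta R(t)$ for increments from $x$ to $x'$. When $M(\mu)$ is nonempty, it is the set of minimizers over $I_y$ of the expected score $\int R(\cdot,t)\,\dd\mu(t)-g$.

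Put $q_0(p)=1-p$ in the point case and $q_0(p)=\min(c,1-c-p)$ in the interval case. The following is a consequence of (\ref{eq:coverage}) and internality.
\begin{enumerate}
\item[(F5)] Suppose that $s<\min(t,y)$, $0\leq q<q_0(p)$, and $r$ is a report of $(p\delta_s+q\delta_t)^y$ with $r_1>s$. If $r_1<y$ or $t\leq y$, then $r_1\in M(p\delta_s+q\delta_t)$.
\end{enumerate}
Indeed, in the interval case $r_2<y$ would leave mass at most $q<c$ in $[r_1,r_2]$, while $r_1<y<r_2$ would put mass greater than $c$ in $(r_1,r_2)$.

\emph{Step 1: $\Delta g>0$.} Choose $s<x<t<x'$, and put $p=\pi(s,x)$ and $p'=\pi(s,x')$. By Lemma~\ref{lem:hit}, or by the definition of $\pi$ when $x'=y$, we have $x\in M(p\delta_s)$ and $x'\in M(p'\delta_s)$. Hence
\[
p\,\Delta R(s)\geq\Delta g\geq p'\Delta R(s).
\]
If $p>p'$, the first inequality is strict by (\ref{eq:threshold}). Then $\Delta R(s)>0$ and so $\Delta g>0$. If $p=p'$, both are equalities. By (F1) and (F5), $x\in M(p\delta_s+q\delta_t)$ for small $q>0$, whence $\Delta R(t)\geq0$. The set $M(\pi(t,x')\delta_t)$ contains $x'$ but, by internality, not $x$. Therefore $\Delta g>\pi(t,x')\Delta R(t)\geq0$.

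\emph{Step 2: the case $t<x$.} We claim that
\begin{equation}\label{eq:two point}
x\in M(p\delta_s)\quad\text{whenever }s<x\leq y\text{ and }K(x-,s)\leq1/p\leq K(x,s).
\end{equation}
If the two bounds coincide, then $p=\pi(s,x)$ and the claim is known. Otherwise, by (F2), we may assume that both inequalities are strict. Then $\pi(s,v)<p<\pi(s,u)$ for all $s<u<x<v$. By (\ref{eq:threshold}) and (F5), $M(p\delta_s)$ contains some $u_0$ in $(s,x]$. If $u_0<u<x$, then the increments from $u_0$ to $u$ satisfy $p\,\Delta R(s)\geq\Delta g\geq\pi(s,u)\Delta R(s)$. This contradicts $\Delta g>0$ and $p<\pi(s,u)$. So $u_0=x$, which proves (\ref{eq:two point}).

It follows from (\ref{eq:threshold}) and (\ref{eq:two point}) that $\pi(s,x)=1/K(x-,s)$. For $t<x$, optimality of $x$ at mass $1/K(x,t)$ gives the lower bound in (\ref{eq:sandwich}). For $t\leq x$, optimality of $x'$ at mass $1/K(x'-,t)$ gives the upper bound.

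\emph{Step 3: reports at an atom.} Suppose that $s<t<y$, $p\leq\pi(s,t)$ and $0<q<q_0(p)$. Then
\begin{equation}\label{eq:atom}
pK(t,s)+qK(t,t)>1\implies t\in M(p\delta_s+q\delta_t).
\end{equation}
To see this, note that $M(p\delta_s+q\delta_t)$ meets $[t,y]$ by (\ref{eq:threshold}) and (F5). It misses $(t,y]$ because, by Step~2, the expected score is strictly increasing there.

\emph{Step 4: the case $x'\leq t$.} We must show that $\Delta R(t)=0$. This is trivial if $t=y$, and otherwise $x'<y$. Choose $s<x$ and $0<q<q_0(\pi(s,x))$.

For each $p$ in $[\pi(s,x'),\pi(s,x)]$, the sets $M(p\delta_s)$ and $M(p\delta_s+q\delta_t)$ have a common element. If $p>\pi(s,x')$, take $u$ in $[x,x')$ with $K(u-,s)\leq1/p\leq K(u,s)$, and apply (\ref{eq:two point}), (F1) and (F5). If $p=\pi(s,x')$, take $x'$, arguing in the same way when $x'<t$ and using (\ref{eq:atom}) when $x'=t$. Likewise $x$ is a common element at $p=\pi(s,x)$.

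At any common element $u$, the difference of the two minimal expected scores is $qR(u,t)$. By (F4) this is constant, so $R(x,t)=R(x',t)$.

\emph{Step 5: the remaining cases.} For the lower bound when $t=x$, choose $s<t$ and a small $q>0$, and put $p=(1-qK(t,t))/K(t,s)$. Then $0<p<\pi(s,t)$. Apply (\ref{eq:atom}) with masses decreasing to $p$ and use (F2) to obtain $t\in M(p\delta_s+q\delta_t)$. For $t<u<x'$, this and Step~2 give
\begin{align*}
R(u,t)-R(t,t)&\geq q^{-1}\big(1-pK(u-,s)\big)\big(g(u)-g(t)\big),\\
R(x',t)-R(u,t)&\geq K(t,t)\big(g(x')-g(u)\big).
\end{align*}
As $u\downarrow t$, the coefficient in the first line tends to $K(t,t)$. Adding the two lines proves the bound. The case $x<t<x'$ follows by splitting the increment at $t$.

Finally, (\ref{eq:sandwich}) expresses $K(x,\cdot)$, for $0<x<y$, as a limit of Borel difference quotients. It also bounds $K(x,T)=K(x,[T]_\tau)$ by an integrable quotient. Right-continuity and monotonicity in $x$ now give joint measurability and (iii) of Definition~\ref{def:kernel}.
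\end{proof}

\subsection{Necessity for point forecasts}

\begin{proof}[Proof that (b) implies (c) in Theorem~\ref{thm:point}]
Given $F$ in $\FF$, take any $y$ so large that $U(F)$ meets $A=I\cap[0,y)$, and take $\tau>y$. By Lemma~\ref{lem:commute}, $U(F)\cap A$ is the set of minimizers over $A$ of $f(x)=\EEE_FS(x,[T]_\tau)$. By (\ref{eq:sandwich}), Lemma~\ref{lem:bracket} applies to $f$ on $(0,y)$ with $H=K_F-1$. If $0\notin I$, then $U(F)\cap A=U_K(F)\cap A$, and we let $y\uparrow b$. If $0\in I$, there are two cases.

\emph{Case $K(0,0)>1$.} We extend Lemma~\ref{lem:structure} to $x=0$ and $x'<y$, after which the same argument applies. Put $p_0=1/K(0,0)$, and let $G$ be finitely supported in $(0,b)$. By (\ref{eq:threshold}), the only report of $p\delta_0+(1-p)G$ for $p>p_0$ is $0$. By (F2), $0$ is also a report at $p_0$.

Optimality of $0$ at $p_0$, and of $x'$ at $\pi(0,x')$, gives
\[
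K(0,0)\Delta g\leq\Delta R(0)\leq K(x'-,0)\Delta g.
\]
Since $\Delta R(0)-\Delta g=S(x',0)-S(0,0)>0$, the upper bound forces $\Delta g>0$. This settles $t=0$. For $t>0$ and $0<u<\min(t,y)$, repeat Step~4 with $s=0$ and $p\in[\pi(0,u),p_0]$, using the common report $0$ at $p_0$. This gives $R_y(0,t)=R_y(u,t)$, and (\ref{eq:sandwich}) at $x=0$ follows from (\ref{eq:sandwich}) at small $u$.

\emph{Case $K(0,0)=1$.} Both functionals equal $\{0\}$ at $\delta_0$. If $F\neq\delta_0$, then $K_F(0)<1$ and so $0\notin U_K(F)$. It therefore suffices to show that $0\notin U(F)$. For $0<x<t\leq\tau$, Lemma~\ref{lem:hit} gives
\[
0<\pi(0,x)\big(S(x,0)-S(0,0)\big)\leq\big(1-\pi(0,x)\big)\big(S(0,t)-S(x,t)\big).
\]
Hence $S(x,t)<S(0,t)$. Also $\pi(0,x)\to1$ as $x\downarrow0$, and $S(x,t)\geq S(t,t)$, so $S(x,0)\to S(0,0)$. For $0<x<u<y$ we have the integrable bound $S(x,t)\leq R_y(u,t)-g_y(0)$. Fatou's lemma now yields $\limsup_{x\downarrow0}f(x)\leq f(0)$. As $K_F(0)<1$, the function $f$ is strictly decreasing on some interval $(0,\varepsilon)$. So $0$ is not a minimizer.

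For uniqueness, note that $U=U_K$ implies $\pi(s,x)=1/K(x-,s)$ for all $s<x$. This determines $K$.
\end{proof}

\subsection{Necessity for prediction intervals}

\begin{proof}[Proof that (b) implies (c) in Theorem~\ref{thm:interval}]
Let $K$ be given by (\ref{eq:K}), and put $w(t)=K(t,t)$ and $\lambda=1/w$. For $0<x\leq y<z<\tau$, write
\[
D(x,t)=D_{y,z}(x,t)=S((x,z),t)-S((x,y),t).
\]

\emph{Step 1: coverage determines where the upper endpoint switches.} Suppose that $s<x<y$ and $K(x-,s)\leq1/p\leq K(x,s)$. Then $p<1-c$. Consider
\[
F=p\delta_s+qG_1+(1-p-q)G_2,
\]
where $G_1$ is finitely supported in $(x,y]$ with an atom at $y$, and $G_2$ is finitely supported in $[z,\tau]$ with an atom at $z$. By (\ref{eq:two point}) and (F1), $F$ has a report with $r_1=x$. By (\ref{eq:coverage}), any such report is $(x,y)$ for $q$ slightly above $c$, and $(x,z)$ for $q$ slightly below $c$. So $\EEE_FD(x,T)$, which is affine in $q$, has positive slope and vanishes at $q=c$.

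Varying $G_1$ and $G_2$ shows that $D(x,\cdot)$ is constant on $(x,y]$ and on $[z,\tau]$. Put
\[
N(x,t)=D(x,t)-D(x,z),\qquad\kappa=N(x,y)>0,\qquad\rho(x)=-D(x,z)-c\kappa.
\]
The equation at $q=c$ reads $pN(x,s)=\rho(x)$. Taking the two extreme values of $p$ gives
\begin{equation}\label{eq:N}
N(x,s)=K(x,s)\rho(x)=K(x-,s)\rho(x)\qquad(s<x<y).
\end{equation}

\emph{Step 2: the form of $K$.} We have $N(x,t)=R_z(x,t)-R_y(x,t)+R_y(x,z)$. By Lemma~\ref{lem:structure}, both $R_z(\cdot,y)$ and $R_y(\cdot,z)$ are constant on $(0,y)$. So $\kappa$ does not depend on $x\in(0,y)$, and $\rho$ differs from $g_z-g_y$ by a constant there. With $\Gamma=g_y+g_z$, the bounds (\ref{eq:sandwich}) for $y$ and $z$ give
\begin{equation}\label{eq:error}
\big|N(x',t)-N(x,t)-K(x,t)\big(\rho(x')-\rho(x)\big)\big|
\leq\big(K(x'-,t)-K(x,t)\big)\big(\Gamma(x')-\Gamma(x)\big)
\end{equation}
for $0<x<x'<y$.

Fix $t<y$. Taking $x'=t$ in (\ref{eq:error}) shows that $N(t,t)=\kappa$. Taking $x=t$, using (\ref{eq:N}) and letting $x'\downarrow t$ then gives $w(t)\rho(t)=\kappa$. Thus $\rho=\kappa\lambda$. In particular, $\lambda$ is a difference of increasing functions on $(0,y)$. Since $\rho>0$, (\ref{eq:N}) also shows that $K(\cdot,t)$ is continuous on $[t,y)$.

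For $t<x<x'<y$, inequality (\ref{eq:error}) now becomes
\[
\big(K(x',t)-K(x,t)\big)\rho(x')\leq\big(K(x',t)-K(x,t)\big)\big(\Gamma(x')-\Gamma(x)\big).
\]
Hence $K(\cdot,t)$ is constant on a left neighbourhood of every continuity point $x'$ of $\Gamma$ in $(t,y)$. This covers all but countably many points. A nonconstant continuous nondecreasing function fails to have this property at uncountably many points, namely those at which it first attains each intermediate value. So $K(\cdot,t)$ is constant on $[t,y)$. As $y$ is arbitrary,
\[
K(x,t)=w(t)\one\{t\leq x\},\qquad\pi(t,x)=\lambda(t)\quad(t<x).
\]
By Lemmas~\ref{lem:hit} and~\ref{lem:structure}, $\lambda$ is a level function. Collecting the values of $D$ gives, for $x<y$,
\begin{equation}\label{eq:D}
D_{y,z}(x,t)=\kappa\big(\one\{t\leq y\}-c-B(x,t)\big),\qquad t\in I_\tau\setminus(y,z).
\end{equation}
If $y<t<z$, then $D_{y,z}=D_{y,t}+D_{t,z}$. Evaluating at the outcome $\tau$ shows that the corresponding positive constants $\kappa$ add. Therefore
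\begin{equation}\label{eq:D bounds}
\kappa\big(\one\{t\leq y\}-c-B(x,t)\big)\leq D_{y,z}(x,t)\leq\kappa\big(\one\{t<z\}-c-B(x,t)\big),\qquad t\in I_\tau.
\end{equation}

\emph{Step 3: two properties of all reports.} Suppose that $F\in\FF$ and $r\in U(F)$. Then
\begin{equation}\label{eq:reports}
K_F(r_1-)\leq1,\qquad\text{and}\qquad r\in V_\lambda(F)\ \text{ if }r_1<r_2.
\end{equation}
For the first claim, $(r_1,r_1)$ is a report of $[F]_{r_1}$. Apply (\ref{eq:sandwich}) with $y=r_1$, and Lemma~\ref{lem:bracket} on $(0,r_1]$. For the second, take $\tau>r_2$. Then (\ref{eq:sandwich}) with $y=r_2$ and Lemma~\ref{lem:bracket} on $(0,r_2)$ give $r_1\in U_K(F)=Q_{\beta(F)}(F)$. Next, (\ref{eq:EB}), (\ref{eq:D bounds}) and Lemma~\ref{lem:bracket} on $(r_1,\tau)$ give $r_2\in Q_{\beta(F)+c}(F)$.

\emph{Step 4: coinciding endpoints.} We extend (\ref{eq:D}), and hence (\ref{eq:D bounds}), to $y=x$. Let $G$ be finitely supported in $[z,\tau]$ with an atom at $z$, and put $F_q=q\delta_x+(1-q)G$. If $q>\lambda(x)$, then $\beta(F_q)=\lambda(x)$, and all reports have $r_1=x$ by internality and (\ref{eq:reports}). If $q>\lambda(x)+c$, then (\ref{eq:reports}) leaves only the report $(x,x)$.

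Let $q^*$ be the least $q$ for which $(x,x)$ is a report. By (F1) it does not depend on $G$. Lemma~\ref{lem:freeze} with $G=\delta_z$ shows that $q^*>\pi(x,z)=\lambda(x)$. Suppose that $q^*<\lambda(x)+c$, and take $G=a\delta_z+(1-a)\delta_\tau$ with $a>0$ small. By (\ref{eq:reports}), $(x,\tau)$ is the report for $\lambda(x)<q<q^*$, and so it is a report at $q^*$. But $(x,x)$ is a report at $q^*$ for every $a$ in $[0,1]$, so $e$ is affine in $a$. By (F3), $(x,\tau)$ is a report at $a=1$, contrary to internality.

Hence $q^*=\lambda(x)+c$. For general $G$, the only report is $(x,z)$ slightly below $q^*$, and $(x,x)$ above $q^*$. As in Step~1, it follows that $D(x,\cdot)$ is constant on $[z,\tau]$, that $\kappa:=D(x,x)-D(x,z)>0$, and that $D(x,z)=-\kappa(c+\lambda(x))$. This is (\ref{eq:D}) for $t\geq x$.

For $s<x$ and $q>0$, consider
\begin{equation}\label{eq:three}
\lambda(s)\delta_s+q\delta_x+(1-\lambda(s)-q)G,
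\end{equation}
for which $\beta=\lambda(s)$. By (\ref{eq:threshold}) and (\ref{eq:reports}), it has a report with $r_1=x$. This report is $(x,x)$ for $q>c$, by (\ref{eq:reports}), and $(x,z)$ for $q$ slightly below $c$, by (\ref{eq:coverage}). Both are therefore reports at $q=c$. Equating their expected scores gives $\lambda(s)(D(x,s)-D(x,z))=\kappa\lambda(x)$, which is (\ref{eq:D}) at $t=s$.

The same distributions settle the case omitted from Lemma~\ref{lem:structure}. Take $s<u<x<t\leq\tau$ and $G=\delta_t$. For every $q$ in $(c,1-\lambda(s))$, the distribution (\ref{eq:three}) has the report $(x,x)$, as above. By Lemma~\ref{lem:hit}, (F1) and (\ref{eq:coverage}), it also has the report $(u,x)$. Comparing the coefficients of $q$ in their expected scores gives $R_x(x,t)=R_x(u,t)$. Thus (\ref{eq:sandwich}) holds for $x'=y<t$ as well.

\emph{Step 5: conclusion.} Fix $F$ in $\FF$ and put $\beta=\beta(F)$. If $(x,x)$ is a report, then (\ref{eq:D bounds}) and Lemma~\ref{lem:bracket} on $[x,\tau)$ give $F(x)\geq c+\EEE_FB(x,T)$. By (\ref{eq:EB}), this forces $K_F(x)>1$. With (\ref{eq:reports}) we obtain $x\in Q_\beta(F)$, and then $F(x-)\leq\beta<\beta+c\leq F(x)$. Together with Step~3, this proves $U(F)\subset V_\lambda(F)$.

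Conversely, take a report $(x,v)$ and any $(x',v')$ in $V_\lambda(F)$. Then $x\vee x'\leq\min(v,v')$. Choose $\tau>v\vee v'$. By (\ref{eq:sandwich}) and Lemma~\ref{lem:bracket} on $(0,v]$, the pair $(x',v)$ scores at least as well as $(x,v)$ under $[F]_\tau$, so it is a report. By (\ref{eq:D bounds}) and Lemma~\ref{lem:bracket} on $[x',\tau)$, so is $(x',v')$. Hence $U=V_\lambda$.

Finally, $U=V_\lambda$ implies $\pi(s,x)=\lambda(s)$ for $s<x$, so $\lambda$ is unique.
\end{proof}

\subsection{The corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:equivariant}]
The ``if'' statements are special cases of the two theorems. Conversely, if $S$ is strictly locally consistent on $[0,\tau)$ and $U$ is scale equivariant, then $S(x/a,t/a)$ is strictly locally consistent on $[0,a\tau)$. So condition (b) of the relevant theorem holds, and $\pi(as,ax)=\pi(s,x)$ for all $a>0$. In case (ii), $\pi(s,x)=\lambda(s)$, so $\lambda$ is constant. In case (i), translation equivariance makes $\pi(s,x)$ a function of $x-s$, and scale invariance makes it a constant $\alpha$ in $(0,1)$. By (\ref{eq:K}), $K(x,t)=\one\{t\leq x\}/\alpha$.
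\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lambda}]
For $s<\sigma<x$, left-censoring at $\sigma$ maps $p\delta_s+(1-p)\delta_x$ to $p\delta_\sigma+(1-p)\delta_x$. Equivariance thus gives $\pi(s,x)=\pi(\sigma,x)$, and (\ref{eq:K}) has the stated form. Conversely, for such a kernel $K_F=F/\Lambda$. Left-censoring at $\sigma$ sets this function to zero below $\sigma$ and leaves it unchanged elsewhere. So it replaces $U_K(F)$ by $\{x\vee\sigma:x\in U_K(F)\}$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bellini, F., and Bignozzi, V. (2015). On elicitable risk measures. \emph{Quantitative Finance}, 15, 725--733.
\item Bellini, F., and Liebrich, F.-B. (2026). Lambda-quantiles under the microscope. arXiv:2608.07122.
\item Bellini, F., and Peri, I. (2022). An axiomatization of $\Lambda$-quantiles. \emph{SIAM Journal on Financial Mathematics}, 13. arXiv:2109.02360.
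\item Brehmer, J. R., and Gneiting, T. (2021). Scoring interval forecasts: Equal-tailed, shortest, and modal interval. \emph{Bernoulli}, 27, 1993--2010.
\item Chambers, C. P. (2009). An axiomatization of quantiles on the domain of distribution functions. \emph{Mathematical Finance}, 19, 335--342.
\item de Punder, R., Diks, C., Laeven, R., and van Dijk, D. (2026). Localizing strictly proper scoring rules. \emph{Journal of the American Statistical Association}.
\item Fissler, T., Frongillo, R., Hlavinov\'a, J., and Rudloff, B. (2021). Forecast evaluation of quantiles, prediction intervals, and other set-valued functionals. \emph{Electronic Journal of Statistics}, 15, 1034--1084.
\item Fissler, T., and Ziegel, J. F. (2016). Higher order elicitability and Osband's principle. \emph{The Annals of Statistics}, 44, 1680--1707.
\item Frittelli, M., Maggis, M., and Peri, I. (2014). Risk measures on $\mathcal{P}(\RRR)$ and value at risk with probability/loss function. \emph{Mathematical Finance}, 24, 442--463.
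\item Frongillo, R., and Kash, I. A. (2021). Elicitation complexity of statistical properties. \emph{Biometrika}, 108, 857--879.
\item Gneiting, T. (2011). Making and evaluating point forecasts. \emph{Journal of the American Statistical Association}, 106, 746--762.
\item Jonkers, J., Van Wallendael, G., Duchateau, L., and Van Hoecke, S. (2026). Proper scoring rules for right-censored survival data. arXiv:2606.06393.
\item Lambert, N. S., Pennock, D. M., and Shoham, Y. (2008). Eliciting properties of probability distributions. \emph{Proceedings of the 9th ACM Conference on Electronic Commerce}, 129--138.
\item Liu, F., and Wang, R. (2021). A theory for measures of tail risk. \emph{Mathematics of Operations Research}, 46, 1109--1128.
\item Milgrom, P., and Segal, I. (2002). Envelope theorems for arbitrary choice sets. \emph{Econometrica}, 70, 583--601.
\item Osband, K. H. (1985). \emph{Providing Incentives for Better Cost Forecasting}. PhD thesis, University of California, Berkeley.
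\item Steinwart, I., Pasin, C., Williamson, R. C., and Zhang, S. (2014). Elicitation and identification of properties. \emph{Proceedings of the 27th Conference on Learning Theory}, 482--526.
\item Taggart, R. J., Loveday, N., and Louis, S. (2026). Evaluating time-to-event forecasts under fixed-horizon right-censoring. arXiv:2603.14835.
\end{list}

\end{document}
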